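\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\dd}{\mathrm d}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of adaptive posterior contraction in sparse high dimensional clipped generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Guha and Pati on adaptive posterior contraction in $\ell_1$ norm for sparse clipped generalized linear models (GLMs). We keep their radius and their range of hyper-parameters, allow arbitrarily large true coefficients, and bound the expected posterior mass outside the ball by $5/d_n$, where $d_n$ is the number of covariates. The usual argument first controls the posterior dimension and then the distance to the truth. We replace both stages by one pointwise inequality, integrated once.
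\end{abstract}

\section{Introduction}

A GLM \citep{mn} ties the parameter of an exponential family to a linear combination of covariates. When covariates outnumber observations, the coefficient vector can still be estimated if it is sparse. For the lasso, \citet{vdg} proved oracle inequalities to this effect.

On the Bayesian side, \citet{cv} and \citet{csv} studied complexity priors with Laplace slabs in Gaussian models. For GLMs, \citet{jiang} obtained rates for the fitted densities and \citet{jg} obtained rates for the coefficients. For the ordinary posterior, both restrict the size of the true coefficients. \citet{atchade} avoided such a restriction in logistic regression. Later work on model selection uses fractional posteriors with data-dependent priors \citep{lcm}, or a lower bound on the slab density at the truth \citep{ll}.

\citet{gp} introduced clipped GLMs. Their main result, Theorem 3, gives an explicit $\ell_1$ contraction radius with no condition on the size of the truth. The proof follows \citet{csv}. It bounds the marginal likelihood through a Kullback--Leibler (KL) neighborhood and a Poisson process identity. It next bounds the posterior dimension by tempering the stochastic part of the likelihood. Finally it estimates the posterior a second time, on small models.

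In this article we prove their contraction theorem directly, by the following dichotomy. If $\beta$ is far from the truth and is either sparse or in the compatibility cone, then its likelihood is small. If it is neither, then its prior density is small relative to that of the truth, and we only need the likelihood ratio to have mean one. No dimension theorem and no tempering are required. For the marginal likelihood it is enough to compute the volume of a cube.

Both bounds rest on one lemma about the centered log-likelihood ratio $Z$. This lemma also supplies a step that is missing in \citet[Appendix B]{gp}. There, Chebyshev's inequality bounds $Z$ at a fixed $\beta$, but the bound is then used for all $\beta$ at once. Our bound is simultaneous in $\beta$.

The individual tools are known. The use of the triangle inequality outside the cone and the final Laplace integral come from \citet{csv}. Splitting alternatives into those of small likelihood and those of small prior mass is classical \citep{ggv}. The lemma uses symmetrization and the contraction inequality of \citet[Theorem 4.12]{lt}, as \citet{vdg} does for the lasso. It subtracts a quadratic term to treat all scales together, as in work on offset Rademacher processes \citep{lrs,krv}. We prove the versions we need. Our contribution is the arrangement that removes the dimension stage.

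Sections \ref{sec:glm}--\ref{sec:ass} describe the model, the prior and the assumptions, and Section \ref{sec:rate} states the results. Appendices \ref{app:1} and \ref{app:2} contain their proofs and Appendix \ref{app:aux} the auxiliary results. Appendix \ref{app:ex}, which is not part of the proof, shows that one definition printed in \citet{gp} needs a correction.

\subsection{Notations}
We write $\supp(\beta)$ for the set of non-zero coordinates of $\beta$, and $\beta_S$ for the vector that agrees with $\beta$ on $S$ and vanishes elsewhere. The truth is $\beta^*$, with support $S^*$ of size $s_n^*$. The symbols $\bbP$ and $\E$ refer to the law of the data $Y^{(n)}$ under $\beta^*$. In the appendices we shorten $d_n,a_n,b_n,\lambda_n,s_n^*,\varepsilon_n$ to $d,a,b,\lambda,s,\varepsilon$.

\section{The clipped GLM family}\label{sec:glm}

Fix an exponential family with densities $\exp\{\theta T(y)-A(\theta)\}$ relative to a base measure, and with open natural parameter space $\Theta\subset\R$. Let $X$ be an $n\times d_n$ matrix with rows $x_i^\T$. The observations $y_1,\dots,y_n$ are independent, and $y_i$ has parameter $\eta(x_i^\T\beta)$ for a fixed clipping function $\eta:\R\to\Theta$.

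\medskip
\noindent\textbf{Clipping function condition:} $\eta$ is $1$-Lipschitz, and $A''\le \mathcal M_0^2/2$ on the interval $\eta(\R)$ for some constant $\mathcal M_0>0$.

\medskip
\noindent Put
\[
\mathcal M:=\max(1,\mathcal M_0)\max_{i,j}|X_{ij}|,\qquad U:=\mathcal M\sqrt{n\log d_n}.
\]
The Lipschitz constant $1$, the absolute values in $\mathcal M$ and the openness of $\Theta$ are implicit in \citet{gp}; see the proofs of their Lemmas 1 and 3. They also take $\eta$ injective, which we do not need.

Throughout, $h:=\beta-\beta^*$. Let $T_i:=T(y_i)$, $\eta_i^*:=\eta(x_i^\T\beta^*)$ and $\delta_i(h):=\eta(x_i^\T\beta)-\eta_i^*$, so that
\begin{equation}\label{lip}
\delta_i(0)=0,\qquad |\delta_i(h)-\delta_i(h')|\le|x_i^\T h-x_i^\T h'|.
\end{equation}
The log-likelihood ratio of $\beta$ to $\beta^*$ is $L(h)=Z(h)-\mathcal D(h)$, where
\[
Z(h):=\sum_{i=1}^n(T_i-\E T_i)\,\delta_i(h),\qquad
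\mathcal D(h):=\sum_{i=1}^n\big\{A(\eta_i^*+\delta_i(h))-A(\eta_i^*)-A'(\eta_i^*)\delta_i(h)\big\}.
\]
Here $\mathcal D(h)$ is the KL divergence. Since $e^{L}$ is a likelihood ratio, and by Taylor's theorem,
\begin{equation}\label{basic}
\E e^{L(h)}=1,\qquad \mathcal D(h)\le n\mathcal M^2\|h\|_1^2/4 .
\end{equation}

\section{The sparsity favoring prior}\label{sec:prior}

The prior draws a size $k\in\{0,\dots,d_n\}$ with probability $C_nd_n^{-a_nk}$, then a uniform subset $J$ of that size, and then independent Laplace coefficients on $J$. That is,
\begin{equation}\label{prior}
\Pi_n(\dd\beta)=C_n\sum_{J\subset\{1,\dots,d_n\}}\binom{d_n}{|J|}^{-1}d_n^{-a_n|J|}\Big(\frac{\lambda_n}{2}\Big)^{|J|}e^{-\lambda_n\|\beta\|_1}\,\dd\beta_J,
\end{equation}
where $\dd\beta_J$ is Lebesgue measure on the vectors supported in $J$. The posterior is
\[
\Pi_n(B\mid Y^{(n)})=\int_Be^{L}\,\dd\Pi_n\Big/\int e^{L}\,\dd\Pi_n .
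\]

\section{Assumptions on the model and the prior}\label{sec:ass}

The assumptions are those of \citet{gp}, and we keep their names.

\subsection{Order assumptions}
We let $n\to\infty$ with $d_n>n$. The sparsity bound $b_n\ge1$ satisfies $b_n\log d_n=o(n)$.

\subsection{Identifiability and compatibility}
For a non-empty set $S$, let $\phi_1(S)\ge0$ be the largest number such that, for all $\beta^*$ and $h$,
\begin{equation}\label{ic1}
\|h_{S^c}\|_1<7\|h_S\|_1\quad\Longrightarrow\quad \mathcal D(h)\ge\frac{n\phi_1^2(S)}{|S|}\|h_S\|_1^2 .
\end{equation}
Let $\overline\phi_0(m)\ge0$ be the largest number such that, for all $\beta^*$ and $h$,
\begin{equation}\label{ic0}
0<|\supp(h)|\le m\quad\Longrightarrow\quad \mathcal D(h)\ge\frac{n\overline\phi_0^2(m)}{|\supp(h)|}\|h\|_1^2 .
\end{equation}

\noindent\textbf{IC (Model) and IC (Joint):} The following set is non-empty:
\[
\mathcal B_n:=\{\beta:\ 1\le|\supp(\beta)|\le b_n,\ \phi_1(\supp(\beta))>0\}.
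\]

\noindent\textbf{IC (Dimension):} $\overline\phi_0(3b_n)>0$.

\medskip
Inequality \eqref{ic0} is the one in the IC (Dimension) assumption of \citet{gp}. It makes $\overline\phi_0$ non-increasing, a property that they state and use. Their display (4.3), however, defines $\overline\phi_0(m)$ with $m$ in place of the denominator $|\supp(h)|$. Call that variant $\widetilde\phi_0(m)$. Our proof applies word for word with $\widetilde\phi_0(3s_n^*)$ in place of $\overline\phi_0(3b_n)$. It therefore also gives the result with $\widetilde\phi_0(3b_n)$ whenever the stated monotonicity holds. Without monotonicity that version is false, as Appendix \ref{app:ex} shows.

\subsection{Choice of hyper-parameters}
\textbf{Assumption $\mathcal L_0$:} $\mathcal M/d_n\le\lambda_n\le\mathcal M\sqrt{\log d_n}$.

\medskip
\noindent In particular $\lambda_n\le U$. With $\phi_{\mathcal B_n}:=\min_{\beta\in\mathcal B_n}\phi_1(\supp(\beta))>0$, the constants that govern $a_n$ and the radius are
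\begin{equation}\label{E}
\mathcal E_1:=8+\frac{49\mathcal M^2}{\phi_{\mathcal B_n}^2},\qquad
\mathcal E_2:=6+\frac{12\mathcal M^2}{\overline\phi_0^2(3b_n)} .
\end{equation}

\section{Adaptive posterior contraction in $\ell_1$ norm}\label{sec:rate}

The clipping function condition, the order assumptions and $\mathcal L_0$ are in force from now on. The threshold in ``$n$ large enough'' depends only on $A$, $\eta$, $\mathcal M_0$ and the sequence $(d_n)$.

\subsection{Lower bound on the marginal likelihood}

\begin{theorem}\label{thm:1}
For $n$ large enough and every $\beta^*\ne0$, with probability at least $1-2/d_n$,
\[
\int e^{L}\,\dd\Pi_n\ \ge\ e^{-7}\,C_n\,e^{-\lambda_n\|\beta^*\|_1}\,d_n^{-(a_n+4)s_n^*}.
\]
\end{theorem}

This takes the place of Theorem 1 of \citet{gp}. We integrate over a cube so small that the likelihood and the prior density drop by at most a constant factor on it.

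\subsection{Contraction around the truth}

The next statement is Theorem 3 of \citet{gp}, with an explicit bound in place of convergence to zero.

\begin{theorem}\label{thm:2}
Assume IC (Model), IC (Dimension) and IC (Joint), and let $a_n\ge1+\mathcal E_1$. Put
\[
\varepsilon_n:=\frac{2s_n^*(1+a_n+\mathcal E_2)}{\mathcal M}\sqrt{\frac{\log d_n}{n}} .
\]
Then, for $n$ large enough,
\[
\sup_{\beta^*\in\mathcal B_n}\E\Big[\Pi_n\big(\|\beta-\beta^*\|_1>\varepsilon_n\mid Y^{(n)}\big)\Big]\le\frac5{d_n}.
\]
\end{theorem}

The proof shows that each $\beta$ outside the ball pays a factor of about $d_n^{-2a_ns_n^*}$, either through its likelihood or through its model weight. By Theorem \ref{thm:1}, the denominator costs only about $d_n^{-a_ns_n^*}$. The factor $e^{-\lambda_n\|\beta^*\|_1}$ appears in both bounds and cancels, so the size of $\beta^*$ plays no role.

\section{Conclusion}

Contraction in clipped GLMs follows from one uniform bound on $Z$ and one pointwise inequality. The proof uses \eqref{ic1} and \eqref{ic0} only at the true $\beta^*$, and the order assumptions only through $d_n>n$ and $\log d_n=o(n)$. We neither use nor reprove the results of \citet{gp} on posterior dimension and model selection. We do inherit their requirement that the KL divergence grow quadratically along entire rays. This fails in logistic regression, where the growth is at most linear, so a local version of the assumptions would be worth studying.

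\appendix

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

Consider the cube of vectors $\beta$ supported in $S^*$ with $\|h\|_\infty\le1/(sU)$. On it, $\|h\|_1\le1/U$. Hence $\lambda\|\beta\|_1\le\lambda\|\beta^*\|_1+1$, and $\mathcal D(h)\le1$ by \eqref{basic}. By Lemma \ref{lem:1} with $\sigma=-1$ and $\rho=1/U$, with probability at least $1-2/d$ we have $Z\ge-5$ on the whole cube. The term $J=S^*$ of \eqref{prior} then gives
\[
\int e^L\,\dd\Pi_n\ge e^{-7}C_ne^{-\lambda\|\beta^*\|_1}\binom ds^{-1}d^{-as}\Big(\frac{\lambda}{sU}\Big)^s .
\]
Finally, $\binom ds\le d^s$ and $\lambda/(sU)\ge1/(ds\sqrt{n\log d})\ge d^{-3}$. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

Fix $\beta^*\in\mathcal B_n$. We have $U\varepsilon=2s(1+a+\mathcal E_2)\log d$ and $\mathcal M^2\log d=U^2/n$. So \eqref{E} and $a\ge1+\mathcal E_1$ give
\begin{equation}\label{const}
a\ge9,\qquad U\varepsilon\ge2as\log d,\qquad
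\frac{n\overline\phi_0^2(3b)}{s}\ge\frac{24U}{\varepsilon},\qquad
\frac{n\phi_1^2(S^*)}{s}\ge\frac{98U}{\varepsilon}.
\end{equation}
Let $B:=\{\beta:\|h\|_1>\varepsilon\}$, and let $\Omega$ be the event that $Z(h)\le5U\|h\|_1^2/\varepsilon$ for all $\beta\in B$. Lemma \ref{lem:1} with $\sigma=1$ and $\rho=\varepsilon$ gives $\bbP(\Omega^c)\le2/d$.

We claim that every $\beta\in B$, with $r:=\|h\|_1$ and $k:=|\supp(\beta)|$, satisfies
\begin{equation}\label{key}
\E\big[e^{L(h)}\mathbf 1_\Omega\big]\;d^{-ak}\,e^{-\lambda\|\beta\|_1}\ \le\ e^{-\lambda\|\beta^*\|_1}\,d^{-2(a-1)s}\;d^{-k}e^{-\lambda r/3}.
\end{equation}

\emph{Case 1: $k\le2s$ or $\|h_{S^*}\|_1\ge r/3$.} If $k\le2s$, then $|\supp(h)|\le3s\le3b$, and \eqref{ic0} gives $\mathcal D(h)\ge n\overline\phi_0^2(3b)r^2/(3s)$. If $\|h_{S^*}\|_1\ge r/3$, then \eqref{ic1} applies and gives $\mathcal D(h)\ge n\phi_1^2(S^*)r^2/(9s)$. Either way, $\mathcal D(h)\ge8Ur^2/\varepsilon$ by \eqref{const}. Since $r>\varepsilon$ and $\lambda\le U$, on $\Omega$ we obtain
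\[
L(h)\le-3Ur^2/\varepsilon\le-U\varepsilon-2\lambda r\le-2as\log d-2\lambda r .
\]
Together with $\|\beta\|_1\ge\|\beta^*\|_1-r$, this proves \eqref{key}.

\emph{Case 2: $k>2s$ and $\|h_{S^*}\|_1<r/3$.} The expectation in \eqref{key} is at most $1$ by \eqref{basic}. Moreover,
\[
ak\ge2(a-1)s+k,\qquad
\|\beta\|_1-\|\beta^*\|_1\ge\|h_{S^{*c}}\|_1-\|h_{S^*}\|_1\ge r/3 ,
\]
and \eqref{key} follows again.

Now integrate \eqref{key}, using Fubini's theorem and \eqref{prior}. On the model $J$ we have $k=|J|$ almost everywhere, and $r\ge\|h_J\|_1$. Since $\int_\R(\lambda/2)e^{-\lambda|x|/3}\,\dd x=3$, we get
\[
\E\Big[\mathbf 1_\Omega\int_Be^L\,\dd\Pi_n\Big]\le C_ne^{-\lambda\|\beta^*\|_1}d^{-2(a-1)s}\sum_{k=0}^d\Big(\frac3d\Big)^k .
\]
The sum is at most $2$ for $d\ge6$. Divide by the bound of Theorem \ref{thm:1} and add the probabilities of the two exceptional events. As $(a-6)s\ge3$, for $n$ large enough,
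\[
\E\,\Pi_n(B\mid Y^{(n)})\le\frac4d+2e^7d^{-(a-6)s}\le\frac5d .
\]
This holds for every $\beta^*\in\mathcal B_n$. \qed

\section{Auxiliary results}\label{app:aux}

Lemma \ref{lem:1} is the uniform bound used above. Lemma \ref{lem:2} is a form of the Ledoux--Talagrand contraction inequality. Its only purpose is to remove the clipping function, and it is not needed when $\eta(t)=t$.

\begin{lemma}\label{lem:1}
Let $n$ be large enough. For every $\beta^*$, $\rho>0$ and $\sigma\in\{-1,1\}$, with probability at least $1-2/d$,
\[
\sigma Z(h)\le5U\max\big(\rho,\ \|h\|_1^2/\rho\big)\qquad\text{for all }h\in\R^d .
\]
\end{lemma}

\begin{proof}
Let $(T_i')$ be an independent copy of $(T_i)$. The variables $\zeta_i:=\sigma(T_i-T_i')$ are independent and symmetric. Since $A''$ is bounded on $\eta(\R)$, the function $A$ stays bounded on approaching any finite endpoint of that interval. By Fatou's lemma, such an endpoint lies in the open set $\Theta$. By continuity, $A''\le\mathcal M_0^2$ within some fixed distance $\tau>0$ of $\eta(\R)$. Thus
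\begin{equation}\label{mgf}
\log\E e^{u\zeta_i}=A(\eta_i^*+u)+A(\eta_i^*-u)-2A(\eta_i^*)\le\mathcal M_0^2u^2\qquad(|u|\le\tau).
\end{equation}
Put $t:=(\log d)/U$. Then $|tX_{ij}|\le\sqrt{(\log d)/n}\le\tau$ for $n$ large enough. Define
\[
W:=\sup_h\Big\{\frac{2\sigma Z(h)}{U\rho}-\frac{\|h\|_1^2}{\rho^2}\Big\}\ge0,\qquad
\Phi(w):=\cosh\big(\sqrt w\,\log d\big).
\]
The function $\Phi$ is a power series with positive coefficients, so it is smooth, convex and increasing on $[0,\infty)$. Jensen's inequality in $(T_i')$, followed by Lemma \ref{lem:2}, gives
\begin{align*}
\E\Phi(W)&\le\E\Phi\Big(\sup_h\Big\{\frac{2}{U\rho}\sum_i\zeta_i\delta_i(h)-\frac{\|h\|_1^2}{\rho^2}\Big\}\Big)\\
&\le\E\Phi\Big(\sup_h\Big\{\frac{2}{U\rho}\,\zeta^\T Xh-\frac{\|h\|_1^2}{\rho^2}\Big\}\Big)
=\E\cosh\big(t\|X^\T\zeta\|_\infty\big),
\end{align*}
because the last supremum equals $\|X^\T\zeta\|_\infty^2/U^2$. By symmetry and \eqref{mgf}, the right side is at most
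\[
\sum_{j=1}^d\E\exp\Big(t\sum_iX_{ij}\zeta_i\Big)\le d\,e^{n\mathcal M^2t^2}=d^2 .
\]
Since $\Phi(9)\ge d^3/2$, Markov's inequality yields $\bbP(W>9)\le2/d$. When $W\le9$, we have $\sigma Z(h)\le\frac U2(9\rho+\|h\|_1^2/\rho)$ for all $h$, which implies the claim.
\end{proof}

\begin{lemma}\label{lem:2}
Let $\zeta_1,\dots,\zeta_n$ be independent and symmetric, let $\kappa>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be differentiable, convex and increasing. Then
\[
\E\Phi\Big(\sup_h\Big\{\sum_i\zeta_i\delta_i(h)-\kappa\|h\|_1^2\Big\}\Big)\le
\E\Phi\Big(\sup_h\Big\{\sum_i\zeta_ix_i^\T h-\kappa\|h\|_1^2\Big\}\Big).
\]
\end{lemma}

\begin{proof}
We replace $\delta_i(h)$ by $x_i^\T h$ for one index $i$ at a time. By \eqref{lip}, all the suprema that arise are finite and non-negative. Condition on everything except the sign of $\zeta_i$. Put $f:=|\zeta_i|\delta_i$, and collect the other terms in $c(h)$. The conditional expectation is $\{\Phi(u)+\Phi(v)\}/2$, where $u\ge v$ are the two numbers $\sup(c\pm f)$. These satisfy
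\[
u=\sup_h\{c(h)+|f(h)|\},\qquad u+v=\sup_{h,h'}\{c(h)+c(h')+|f(h)-f(h')|\}.
\]
By \eqref{lip}, the corresponding numbers $\bar u\ge\bar v$ after the replacement obey $\bar u\ge u$ and $\bar u+\bar v\ge u+v$. The tangent lines of $\Phi$ at $u$ and $v$ now give
\[
\Phi(\bar u)+\Phi(\bar v)-\Phi(u)-\Phi(v)\ge\{\Phi'(u)-\Phi'(v)\}(\bar u-u)+\Phi'(v)(\bar u+\bar v-u-v)\ge0 .\qedhere
\]
\end{proof}

\section{The normalization of $\overline\phi_0$}\label{app:ex}

We show that Theorem \ref{thm:2} can fail if $\overline\phi_0(3b)$ is replaced by the variant $\widetilde\phi_0(3b)$ of Section \ref{sec:ass}. Nothing above depends on this example.

Take the Gaussian linear model with unit variance and $\mathcal M_0=\sqrt2$. Let $n$ be a large power of $4$, and put $d=n+1$, $b=\sqrt n$, $q=28b$ and $\lambda=\mathcal M/d$. Let the columns $X_1,\dots,X_n$ be orthogonal with entries $\pm1$, and set
\[
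X_d:=X_1/28+V,\qquad V:=(X_2+\dots+X_{q+1})/q .
\]
Then $\mathcal M\asymp1$. Write $X_d=\sum_{j\le n}w_jX_j$ and $g_j:=h_j+h_dw_j$ for $j\le n$, so that $\mathcal D(h)=n\|g\|_2^2/2$.

\emph{The constants are bounded.} If $d\in S$, the null vector $(-w,1)$ of $X$ shows that $\phi_1(S)=0$. If $d\notin S$ and $|S|\le b$, then $\|w_S\|_1\le1/14$. On the cone in \eqref{ic1} this gives $\|g_S\|_1\ge\|h_S\|_1/2$, so $\phi_1^2(S)\ge1/8$. Next, if $|\supp(h)|\le3b$, then at least $25b$ coordinates of $g$ equal $h_d/q$. Hence $|h_d|\le6\sqrt b\,\|g\|_2$ and
\[
\|h\|_1\le\sqrt{3b}\,\|g\|_2+3|h_d|\le20\sqrt b\,\|g\|_2 .
\]
So all three IC assumptions hold, and $\widetilde\phi_0^2(3b)\ge3/800$. With $a=1+\mathcal E_1$ and $s=1$, the radius would be of order $\sqrt{(\log n)/n}$.

\emph{The posterior does not contract at that rate.} Let $t:=1/\|V\|_2=\sqrt{q/n}\asymp n^{-1/4}$, $\beta^*:=(t,0,\dots,0)$ and $G:=\{\beta:\|h\|_1\le t/2\}$. Let $\Psi$ be the linear involution that replaces $(\beta_1,\beta_d)$ by $(\beta_d/28,\,28\beta_1)$. It maps $G$ into $G^c$ and preserves model size. On each model that meets $G$ it multiplies volume by $1$ or $28$, and on $G$ it changes $\lambda\|\beta\|_1$ by $o(1)$.

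For $\beta\in G$ we have $X\Psi\beta-X\beta=\gamma V$, where $\gamma=28\beta_1-\beta_d$ and $|\gamma|\le42t$. The log-likelihood therefore changes by
\[
\frac\gamma t\,N-\gamma\,V^\T Xh-\frac{\gamma^2}{2t^2},\qquad N:=t\,V^\T(Y^{(n)}-X\beta^*)\sim\mathcal N(0,1).
\]
Since $\|X^\T V\|_\infty=t^{-2}$, the last two terms are bounded on $G$. A change of variables gives
\[
\Pi_n(G\mid Y^{(n)})\le e^{C(1+|N|)}\,\Pi_n(G^c\mid Y^{(n)})
\]
for an absolute constant $C$. Thus $\E\,\Pi_n(G^c\mid Y^{(n)})$ stays bounded away from zero, although $t/2$ is of larger order than $\sqrt{(\log n)/n}$.

\end{document}
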